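# A SHORT PROOF OF EXACT RECOVERY FOR NUCLEAR NORM GRAPH SUMMARIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of de Roux and Velasco that Wasserstein robust nuclear norm summarization recovers the two clusters of a stochastic block model, except with probability exponentially small in the sample size. One explicit matrix certifies both optimality and uniqueness, and one exponential moment bounds the probability that it fails. The resulting estimate is stronger than the one originally stated.

## 1. INTRODUCTION

Let $\mathcal G$ be a stochastic block model on $[n]$ with two clusters $C_1,C_2$. Its edges are independent and appear with probability $p_t>\frac12$ inside $C_t$ and with probability $q<\frac12$ between the clusters. Its *cluster matrix* $A^*$ has $A^*_{ij}=1$ if $i,j$ lie in the same cluster and $A^*_{ij}=0$ otherwise. As in [2, Section 3.1], adjacency matrices have ones on the diagonal.

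Write $K$ for the set of symmetric $n\times n$ matrices with entries in $[0,1]$ and put $J:=11^t$. De Roux and Velasco [2] estimate $A^*$ from the adjacency matrices $B_1,\dots,B_N$ of independent copies of $\mathcal G$ by solving

$$\min_{A\in K}\Delta(A),\qquad \Delta(A):=\frac1N\sum_{k=1}^N\|A-B_k\|_1+\delta\|2A-J\|_*. \tag{1}$$

Here $\delta>0$, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm.

**Problem 1.1.** *Bound the probability $F(\delta)$ that $A^*$ is not the unique minimizer of (1).*

Let $\widetilde p_{ij}:=\mathbb P\{(B_1)_{ij}=A^*_{ij}\}$, let $\widetilde q_{ij}:=1-\widetilde p_{ij}$, and let

$$\alpha:=\min\left(p_1-\tfrac12,\ p_2-\tfrac12,\ \tfrac12-q\right)\in\left(0,\tfrac12\right].$$

The main theorem of [2] is the following answer.

**Theorem 1.2** ([2, Theorem 1.5]). *Let $\delta^*=\frac{n\alpha}{4}$, $a(\delta)=\frac{\delta(\alpha-\delta/n)^2}{n(1+2\delta/n)}$ and $a=a(\delta^*)$. Then*

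$$F(\delta^*)\le \exp\left(-\frac{2N(n-1)^3(\alpha n-\delta^*)^2}{n}\right)+e^{-N\delta^*a}\prod_{i\ne j}\left(1+(e^{-4a}\widetilde p_{ij}+\widetilde q_{ij})^{N/2}\right),$$

*and the right-hand side decays exponentially in $N$.*

We deduce it from a sharper estimate, in which the first summand is absent.

**Theorem 1.3.** *If $0<\delta<\alpha n$ and $\gamma:=\dfrac{\alpha-\delta/n}{1+\delta/(2n)}$, then*

$$F(\delta)\le e^{-N\delta\gamma^2}\left(1+e^{-2N\gamma^2}\right)^{\binom n2}.$$

The idea is to record in a nonnegative matrix $D$ how far the sample's support for each entry of $A^*$ falls below a threshold. Centering the rows and columns of $D$ gives an admissible correction to the obvious subgradient of the nuclear norm. If the row sums of $D$ are small, centering changes its entries very little, so this correction repairs all the deficits at once.

**1.1. Relation to previous work.** Three earlier lines of argument are close to ours.

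1. The proof in [2], which is the only other treatment of Theorem 1.2 that we know. We keep its matrix of agreement counts, its initial subgradient and its use of a correction orthogonal to that subgradient. We also keep its idea of bounding the total deficit through exponential moments.
2. Analyses of nuclear norm clustering, such as [1, 9], which build a subgradient of the standard form [6] by projecting a noise matrix off the row and column spaces of the true solution. Deterministic recovery conditions on the disagreements at each vertex appear in [4, 5], for different programs.
3. The construction of dual certificates by repeatedly subtracting a projection of the constraint violations, used by Wright and Ma [8] and, for the nuclear norm, in [7]. Our certificate is a single step of this kind.

The proof below differs from the one in [2] in three respects.

1. The certificate has a closed form and yields uniqueness directly. It replaces the computation of subdifferentials, the transportation plan, the estimates on transportation matrices and the separate uniqueness argument.
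2. There is one bad event instead of two. It is handled by a single use of Hoeffding's lemma, without the Cauchy–Schwarz step.
3. The argument printed in [2] ends with the prefactor $e^{-Na}$, which is weaker than the stated $e^{-N\delta^*a}$ once $\delta^*>1$. We obtain the stated bound for every $n$.

Apart from elementary facts about matrices and Markov's inequality, the only result we use is Hoeffding's lemma.

## 2. THE SUMMARIZATION OBJECTIVE IN ERROR COORDINATES

For symmetric matrices let $\langle X,Y\rangle:=\sum_{i,j}X_{ij}Y_{ij}$ and let $\|X\|$ be the spectral norm. We use the standard inequalities

$$\langle X,Y\rangle\le\|X\|\,\|Y\|_*\qquad\text{and}\qquad\|X\|\le\max_i\sum_j|X_{ij}|. \tag{2}$$

**Definition 2.1.** *The agreement matrix $W$ of the sample is given by*

$$W_{ij}:=\frac1N\Big(\#\{k:(B_k)_{ij}=A^*_{ij}\}-\#\{k:(B_k)_{ij}\ne A^*_{ij}\}\Big).$$

Thus $W$ is symmetric and $W_{ii}=1$. The entries $W_{ij}$ with $i<j$ are independent. Each is an average of $N$ independent signs with mean $2\widetilde p_{ij}-1\ge2\alpha$.

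**Lemma 2.2.** *If $A\in K$ and $E_{ij}:=|A_{ij}-A^*_{ij}|$, then*

$$\Delta(A)-\Delta(A^*)=\langle W,E\rangle+\delta\big(\|J-2E\|_*-n\big).$$

*Proof.* Since $A_{ij}\in[0,1]$, the difference $|A_{ij}-(B_k)_{ij}|-|A^*_{ij}-(B_k)_{ij}|$ equals $E_{ij}$ if $(B_k)_{ij}=A^*_{ij}$ and $-E_{ij}$ otherwise. This gives the first term.

Let $\sigma_i=1$ on $C_1$ and $\sigma_i=-1$ on $C_2$. Then $2A_{ij}-1=\sigma_i\sigma_j(1-2E_{ij})$, so the orthogonal matrix $\operatorname{diag}(\sigma)$ conjugates $2A-J$ to $J-2E$. Hence $\|2A-J\|_*=\|J-2E\|_*$, and in particular $\|2A^*-J\|_*=\|J\|_*=n$. $\square$

## 3. EXACT RECOVERY OF COMMUNITIES IN THE STOCHASTIC BLOCK MODEL

Section 3.1 gives a deterministic condition for recovery, and Section 3.2 bounds the probability that it fails.

### 3.1. Centering and a sufficient condition for exactness.

**Definition 3.1.** *The deficit matrix at threshold $\tau$ is the matrix $D$ with entries $D_{ij}:=\max(\tau-W_{ij},0)$.*

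**Lemma 3.2.** *Let $0<\beta\le2\delta$ and $\tau=2(\delta+\beta)/n$. If every row sum $d_i$ of $D$ is less than $\beta$, then $A^*$ is the unique minimizer of (1).*

*Proof.* Let $P:=I-J/n$ be the orthogonal projection onto $1^\perp$ and define

$$Z:=\frac{2\delta}{n}J-PDP.$$

Expanding the product and using $0\le d_i<\beta$ we find, for all $i,j$,

$$Z_{ij}=\frac{2\delta}n-D_{ij}+\frac{d_i+d_j}{n}-\frac{d_1+\dots+d_n}{n^2}<\tau-D_{ij}\le W_{ij}. \tag{3}$$

The symmetric matrix $Z$ has the vector $1$ as an eigenvector with eigenvalue $2\delta$. On $1^\perp$ it acts as $-PDP$, whose norm is at most $\|D\|<\beta\le 2\delta$ by (2). Therefore $\|Z\|=2\delta$ and $\langle Z,J\rangle=2\delta n$. For $A$ and $E$ as in Lemma 2.2, inequality (2) gives

$$\delta\|J-2E\|_*\ge\tfrac12\langle Z,J-2E\rangle=\delta n-\langle Z,E\rangle,$$

and so

$$\Delta(A)-\Delta(A^*)\ge\langle W-Z,E\rangle.$$

The entries of $E$ are nonnegative and those of $W-Z$ are positive by (3). The right-hand side is thus positive unless $A=A^*$. $\square$

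### 3.2. A bound for the probability of failure.

Hoeffding's lemma [3] states that a random variable $X$ with values in $[-1,1]$ satisfies $\mathbb E\,e^{sX}\le e^{s\mathbb EX+s^2/2}$ for every real $s$.

**Lemma 3.3.** *Let $\beta,\gamma>0$ and $\tau=2(\alpha-\gamma)$. For every set $S$ of pairs $i<j$,*

$$\mathbb P\Big\{\sum_{(i,j)\in S}D_{ij}\ge\beta\Big\}\le e^{-2N\gamma\beta}\left(1+e^{-2N\gamma^2}\right)^{|S|}.$$

*Proof.* Use $e^{\max(x,0)}\le1+e^x$, and apply Hoeffding's lemma with $s=-2\gamma$ to each of the $N$ signs whose sum is $NW_{ij}$. This gives

$$\mathbb E\,e^{2N\gamma D_{ij}}\le1+\mathbb E\,e^{2N\gamma(\tau-W_{ij})}\le1+e^{N(2\gamma(\tau-2\alpha)+2\gamma^2)}=1+e^{-2N\gamma^2}.$$

The $D_{ij}$ with $i<j$ are independent, so the claim is Markov's inequality for $\exp(2N\gamma\sum_S D_{ij})$. $\square$

*Proof of Theorem 1.3.* Take $\beta:=\delta\gamma/2\le 2\delta$. The definition of $\gamma$ says that $\alpha-\gamma=(\delta+\beta)/n$, so Lemmas 3.2 and 3.3 apply with the same threshold $\tau$. Since $\tau<1=W_{ii}$, the diagonal of $D$ vanishes, and every row sum of $D$ is at most $\sum_{i<j}D_{ij}$. Hence

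$$F(\delta)\le\mathbb P\Big\{\sum_{i<j}D_{ij}\ge\beta\Big\}\le e^{-N\delta\gamma^2}\left(1+e^{-2N\gamma^2}\right)^{\binom n2}.\qquad\square$$

*Proof of Theorem 1.2.* Apply Theorem 1.3 with $\delta=\delta^*$ and put $x:=\delta^*/n<1$. Since $(1+x/2)^2\le1+2x$,

$$\gamma^2\ge\frac{(\alpha-x)^2}{1+2x}\ge a. \tag{4}$$

It follows that

$$e^{-N\delta^*\gamma^2}\le e^{-N\delta^*a}\qquad\text{and}\qquad e^{-2N\gamma^2}\le(e^{-4a})^{N/2}\le(e^{-4a}\widetilde p_{ij}+\widetilde q_{ij})^{N/2}.$$

So $F(\delta^*)$ is bounded by the second summand in Theorem 1.2 alone. The product in that summand is at most $2^{n(n-1)}$, so both summands decay exponentially in $N$. $\square$

This completes the proof. The following remarks are not needed for it.

*Remark 3.4.* Within the proof in [2], the symbol $a$ denotes the middle term of (4). We used only that $0<a\le\gamma^2$, so Theorem 1.2 also holds with this larger value in either or both occurrences of $a$.

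*Remark 3.5.* For fixed $N$ and $\alpha$, the bound of Theorem 1.2 exceeds $1$ when $n$ is large. Our two lemmas also cover this regime. Take $\delta=\beta=\delta^*$ and $\gamma=\alpha/2$, so that $\tau=\alpha$, and apply Lemma 3.3 to the $n-1$ pairs containing each vertex. A union bound gives

$$F(\delta^*)\le n\,e^{-Nn\alpha^2/4}\left(1+e^{-N\alpha^2/2}\right)^{n-1}.$$

If $N\ge3/\alpha^2$, then $e^{-N\alpha^2/2}\le N\alpha^2/8$, and therefore $F(\delta^*)\le n\,e^{-Nn\alpha^2/8}$. Thus a sample size independent of $n$ suffices for exact recovery with probability tending to one as $n\to\infty$.
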